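# Memory Limits of Static and Sequential Safe Screening Rules

Claude

*Autonomous unpublished manuscript*

## Abstract

Static and sequential screening rules read the design matrix once and then discard features of the Lasso. Known rules of this kind are guaranteed to work only close to a regularization parameter $\lambda_0$ where the solution is already known. We determine how much memory any one-pass rule needs in order to do better. Let the response and the columns have unit norm, with $\lambda<\lambda_0\le\lambda_{\max}\le1/4$, and set $r=1/\lambda-1/\lambda_0$ and $r_{\max}=1/\lambda-1/\lambda_{\max}$. Discarding all features of margin at least $\delta$, with constant error probability, takes
$$k=\min\{n,\ r^2r_{\max}^2/(\lambda^2\delta^4)\}$$
bits per feature, up to logarithmic factors. This holds for large $k$, with $n\gtrsim\log p$ observations, $p\ge k$ features and $\delta\le\min\{1/2,r/\log^4k\}$. For static rules with $\lambda\le\lambda_{\max}/2$, the cost is of order $\min\{n,\lambda^{-6}\delta^{-4}\}$. Rules that never err have a sharp threshold. One bit per feature is known to suffice for $\delta>r$. We show that $\Omega_\epsilon(n)$ bits per feature are needed for $\delta=(1-\epsilon)\min\{r,1\}$, provided $\lambda_{\max}$ is small and $p$ and $n/\log p$ are large in terms of $\epsilon$.

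## 1. Introduction

Safe screening was introduced by El Ghaoui et al. (2012), partly to handle Lasso problems that do not fit in memory. Their *static* rule scans the features and removes those that provably play no role in the solution. *Sequential* rules (Wang et al., 2015; Xiang et al., 2014) do the same with the help of the solution at a larger parameter. *Dynamic* rules (Bonnefoy et al., 2015) return to the data repeatedly while a solver runs.

Ndiaye et al. (2017) unified the three strategies through spheres built from the duality gap. They point out that the static test is void below a critical parameter $\lambda_{\mathrm{critic}}$ (their Section 4.1), and they ask whether the sequential and dynamic radii can be reduced (their Remark 8). Smaller regions have since been found (Yamada and Yamada, 2021; Tran et al., 2023).

These comparisons concern particular regions. A rule could instead keep random projections of the columns, or a selection of them, and process this summary at any computational cost. It is therefore not clear whether $\lambda_{\mathrm{critic}}$, and the need for a fine grid of parameters, are defects of the known tests or of the static and sequential strategies themselves.

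We answer this question for the Lasso, for arbitrary rules that read the columns once. Under the assumptions listed in the abstract:

- A rule that may err with probability $1/3$ needs $k/\mathrm{polylog}(k)$ bits per feature (Theorem 8). A random sketch attains this up to logarithmic factors (Theorem 5).
- A rule that never errs cannot improve the margin $2r$ guaranteed by the Gap Safe sphere by a fixed factor larger than two, unless it keeps $\Omega(np)$ bits (Theorem 9). The factor two is attained by a ball of Wang et al. (2015).

Estimating a correlation with a *known* dual point of norm $1/\lambda$, to accuracy $\delta$, takes about $(\lambda\delta)^{-2}$ random projections. Static screening costs $\lambda^{-6}\delta^{-4}$, which is much more. The reason is that many features, each too close to its threshold to be resolved, can jointly move the dual solution. To our knowledge, no memory lower bound for screening rules has been published.

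Section 2 gives background and Section 3 defines one-pass rules. Section 4 treats rules with a probability of error, and Section 5 rules without one. In Section 6 we instantiate the bounds for the usual strategies and review related results.

## 2. Notation and Background on the Lasso

We write $[d]=\{1,\dots,d\}$ and $(t)_+=\max(t,0)$. The symbol $\|\cdot\|$ denotes the Euclidean or spectral norm, $\mathcal B(\theta,r)$ a Euclidean ball, and $\log$ the natural logarithm. The response $y\in\mathbb R^n$ and the columns $X_1,\dots,X_p$ of $X$ have unit norm. The Lasso minimizes
$$P_\lambda(\beta)=\tfrac12\|y-X\beta\|^2+\lambda\|\beta\|_1 .$$
Its dual solution $\hat\theta^{(\lambda)}$ is the projection of $y/\lambda$ on $\Delta_X=\{\theta:\|X^\top\theta\|_\infty\le1\}$. With $b=\beta/\lambda$, a pair $(b,\theta)$ is optimal if and only if
$$y/\lambda=\theta+Xb,\qquad X^\top\theta\in\partial\|\cdot\|_1(b).\tag{1}$$
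The *margin* of feature $j$ is $1-|X_j^\top\hat\theta^{(\lambda)}|$. A feature with positive margin has coefficient zero in every solution.

Let $\lambda_{\max}=\|X^\top y\|_\infty$. Throughout, we assume $0<\lambda<\lambda_0\le\lambda_{\max}\le1/4$, and for a target margin $\delta$ we set
$$r=\frac1\lambda-\frac1{\lambda_0},\qquad r_{\max}=\frac1\lambda-\frac1{\lambda_{\max}},\qquad B=\frac{r_{\max}}\lambda,\qquad K=\Big(\frac{Br}{\delta^2}\Big)^2 .$$
Note that $4r\le B\le\lambda^{-2}$. The following bounds are standard.

**Proposition 1 (A Priori Bounds)** *Let $(b_0,\theta_0)$ and $(\hat b,\hat\theta)$ be optimal at $\lambda_0$ and $\lambda$. Then*
$$\hat\theta\in\mathcal B(\theta_0+ry/2,\ r/2),\qquad\|X(\hat b-b_0)\|\le r,\qquad\|\hat b\|_1,\ \|b_0\|_1\le B .$$

**Proof** The inclusion is the firm nonexpansiveness of the projection, as used by Wang et al. (2015). It gives the second claim because $X(\hat b-b_0)=ry-(\hat\theta-\theta_0)$. By (1), $\|\hat b\|_1=\langle y/\lambda-\hat\theta,\hat\theta\rangle$. Since $y/\lambda_{\max}$ and $0$ belong to $\Delta_X$, the two factors have norms at most $r_{\max}$ and $1/\lambda$. The same argument applies to $b_0$. ∎

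We also use four classical facts.

- **(F1)** The mean of $N$ independent uniform signs exceeds $t>0$ with probability at most $e^{-Nt^2/2}$ (Hoeffding's inequality).
- **(F2)** If two subsets of $\{\pm1\}^N$ are at Hamming distance at least $d$, the product of their densities is at most $e^{-d^2/N}$. This follows from the bounded differences inequality (McDiarmid, 1989), applied to the distance to one of the sets.
- **(F3)** A uniform $s\times N$ sign matrix with $s\le N$ has norm $O(\sqrt N)$ with probability at least $1-2e^{-N}$ (Vershynin, 2018, Theorem 4.4.5).
- **(F4)** Fix unit vectors $X_1,\dots,X_p$, a vector $\phi$, and $\alpha,\eta\le1/2$. A normalized Gaussian matrix $S$ with $O(\alpha^{-2}\log(p/\eta))$ rows satisfies $\|SX_j\|\le3/2$ and $|\langle SX_j,S\phi\rangle-\langle X_j,\phi\rangle|\le\alpha\|\phi\|$ for all $j$, with probability at least $1-\eta$ (the Johnson–Lindenstrauss lemma and polarization).

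## 3. One-Pass Screening Framework

### 3.1 Rules, Memory and Resolution

Call a set $\mathcal D\subseteq[p]$ *safe* if deleting these features leaves $\min P_\lambda$ unchanged. This is weaker than the usual requirement, which makes our lower bounds stronger. Call $\mathcal D$ *$\delta$-complete* if it contains every feature of margin at least $\delta$.

**Definition 2 (One-Pass Rule)** *A one-pass rule with $M$ bits has free access to $n,p,y,\lambda,\lambda_0,\lambda_{\max},\delta$, to an optimal pair at $\lambda_0$, and to a random string. It reads $X_1,\dots,X_p$ in order and keeps one of $2^M$ states after each column. It then outputs a set $\mathcal D$. Its computations are unrestricted.*

*The rule has **resolution** $\delta$ if, on every instance, $\mathcal D$ is safe and $\delta$-complete with probability at least $2/3$. It is **always safe** if $\mathcal D$ is safe for every instance and every random string.*

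Static rules are the case $\lambda_0=\lambda_{\max}$, where the optimal pair is $(0,y/\lambda_{\max})$.

At parameter $\lambda$, the solution at $\lambda_0$ has duality gap $\frac12(\lambda_0-\lambda)^2\|\theta_0\|^2$. The sequential Gap Safe sphere therefore has radius $(\lambda_0-\lambda)\|\theta_0\|/\lambda\le r$. A sphere test removes every feature whose margin exceeds the diameter of the sphere. So, with one output bit per feature, the Gap Safe rule has every resolution $\delta>2r$, and the ball of Proposition 1 has every resolution $\delta>r$. Both rules are always safe.

### 3.2 Probe Columns

Our hard designs end with a column, the *probe*, whose status reveals a hidden bit.

**Lemma 3 (Probe)** *Consider at most $p/2$ columns of norm at most one, with $y$ and the columns lying in $\mathbb R^{n-1}\times\{0\}$. Replace each column $x$ by its two twins $x\pm\sqrt{1-\|x\|^2}\,e_n$, and prepend copies of $e_n$ to obtain $p$ unit columns. This changes neither $\lambda_{\max}$ nor any dual solution.*

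*Let $x$ be the last column, and let $\theta^\circ$ be the dual solution at $\lambda$ without it.*

1. *If $|x^\top\theta^\circ|\le1-\delta$, every $\delta$-complete set contains both twins of $x$.*
2. *If $x^\top\theta^\circ>1$, no safe set contains both twins of $x$.*

**Proof** Splitting each coefficient equally between the twins preserves (1). In the first case, $\theta^\circ$ remains feasible when $x$ is added, so it remains optimal. In the second case, adding $x$ cuts off the unique dual maximizer, so the optimal value strictly decreases. Deleting both twins, with or without other features, therefore increases it. ∎

**Remark 4** *Both lower bounds restrict the memory at only one moment of the pass, before the probe is read. They therefore also cover rules that build a safe region in one pass and test each column against it in a second pass.*

## 4. Screening with a Probability of Error

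### 4.1 A Sketched Rule

The upper bound keeps the linear part of the objective and sketches the quadratic part around $b_0$. This device is the Hessian sketch of Pilanci and Wainwright (2016).

**Theorem 5 (Upper Bound)** *Let $\delta\le\min\{1,r\}$ and $\eta\le1/3$. There is a one-pass rule with*
$$M=O\Big(p\,\min\{n,\ K\log(p/\eta)\}\,\log\frac n{\lambda\delta}\Big)$$
*whose output, with probability at least $1-\eta$, is $\delta$-complete and contains only features of positive margin. With $O(np\log\frac n{\lambda\delta})$ bits, this can be guaranteed deterministically.*

**Proof** Let $\varepsilon=\delta^2/(200B)$, $\alpha=\varepsilon/(2r)=1/(400\sqrt K)$ and $\zeta=\varepsilon/(2+16B)$. Draw $S$ as in (F4). If it would have more than $n$ rows, or if a deterministic rule is wanted, use the identity instead. We work on the event of (F4) for $\phi=X(\hat b-b_0)$, which does not depend on $S$.

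For each column, store a vector $Z_j$ within $\zeta$ of $SX_j$ and a number $\tilde c_j$ within $\zeta$ of $X_j^\top(\theta_0+ry)$. If some $\|SX_j\|>3/2$, give up and output the empty set. This takes the stated number of bits.

Define $g(b)=\tilde c-Z^\top Z(b-b_0)$ and $\hat g=X^\top\hat\theta=X^\top(\theta_0+ry-\phi)$. Rounding changes each entry of the sketched Gram matrix by at most $4\zeta$. Proposition 1 thus gives
$$\|g(\hat b)-\hat g\|_\infty\le\zeta+8B\zeta+\alpha r=\varepsilon .$$

After the pass, compute a minimizer $\tilde b$ of $\frac12\|Z(b-b_0)\|^2-\langle\tilde c,b\rangle+\|b\|_1$ over $\|b\|_1\le B$. Its optimality and (1) give
$$\langle g(\tilde b),\hat b-\tilde b\rangle\le\|\hat b\|_1-\|\tilde b\|_1,\qquad\langle\hat g,\tilde b-\hat b\rangle\le\|\tilde b\|_1-\|\hat b\|_1 .$$
Adding these and using $g(\tilde b)=g(\hat b)-Z^\top Z(\tilde b-\hat b)$, we get
$$\|Z(\tilde b-\hat b)\|^2\le\langle g(\hat b)-\hat g,\ \tilde b-\hat b\rangle\le2B\varepsilon=\delta^2/100 .$$
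Since $\|Z_j\|\le2$, we have $|g_j(\tilde b)-\hat g_j|\le\varepsilon+\delta/5<\delta/2$. The rule outputs $\{j:|g_j(\tilde b)|<1-\delta/2\}$. ∎

### 4.2 Embedding Linear Inequalities

We next write a minimum-norm problem as a Lasso whose solution at $\lambda_0$ carries no information about that problem. Let $R=r/8$, and consider inequalities
$$\varphi_j(\omega):=\langle\nu_j,\omega\rangle+d_j\le0,\qquad\|\nu_j\|\le\tfrac12,\quad|d_j|\le\tfrac R2 .\tag{2}$$
Add four coordinates with basis $e_0,\dots,e_3$. Let $y=\frac12(e_0+e_1+e_2+e_3)$ and
$$T_0=\frac1{2\lambda}-\frac{r_{\max}}4,\qquad T_1=\frac1{2\lambda}-R,\qquad T_2=\frac1{2\lambda}-2R,\qquad T_3=\frac1{2\lambda_{\max}} .$$
The design consists of the four *anchors* $e_i/T_i$ and the columns
$$X_j=\frac{e_0}{T_0}+\frac{d_j}R(e_1-e_2)+\nu_j .$$
At $\theta(\omega):=(T_0,T_1,T_2,T_3,\omega)$, we have $X_j^\top\theta(\omega)=1+\varphi_j(\omega)$.

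**Lemma 6 (Embedding)** *These columns have norm at most one, and the design has the prescribed $\lambda_{\max}$. It has an optimal pair at $\lambda_0$ that does not depend on the inequalities. Moreover, $\theta(\omega)$ is the dual solution at $\lambda$ if there are multipliers $\mu_j\ge0$ with*
$$\omega=-\sum_j\mu_j\nu_j,\quad-2\le\varphi_j(\omega)\le0,\quad\mu_j\varphi_j(\omega)=0,\quad\|\omega\|\le R,\quad\sum_j\mu_j\le\frac B{16}.\tag{3}$$

**Proof** We have $T_i\ge T_3\ge2$, $T_0\ge1/(4\lambda)$ and $T_1\ge T_2\ge1/(2\lambda_0)$. Hence $\|X_j\|^2\le\frac14+\frac12+\frac14$, and the largest correlation with $y$ is $1/(2T_3)=\lambda_{\max}$.

Project $y/\lambda_0$ on the set defined by the anchors alone. The result has coordinates $\min\{1/(2\lambda_0),T_i\}$ and $\omega=0$. Its coordinates 1 and 2 are equal, so its correlation with every $X_j$ lies in $[0,1]$. It is therefore the dual solution at $\lambda_0$, with a primal solution supported on the anchors.

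Under (3), $\theta(\omega)$ is feasible and $\sum_j\mu_jd_j=\|\omega\|^2$. The vector $y/\lambda-\theta(\omega)-\sum_j\mu_jX_j$ is supported on the four added coordinates, where it equals
$$\frac{r_{\max}}4-\frac{\sum_j\mu_j}{T_0},\qquad R-\frac{\|\omega\|^2}R,\qquad2R+\frac{\|\omega\|^2}R,\qquad\frac{r_{\max}}2 .$$
These numbers are nonnegative, and each anchor has correlation one with $\theta(\omega)$. Hence (1) holds. ∎

### 4.3 Hidden Parities

The next lemma is an indexed variant of the hidden matching and hypermatching bounds of Gavinsky et al. (2007) and Verbin and Yu (2011). For parities of logarithmic length, the collision argument of the leftover hash lemma (Impagliazzo et al., 1989) is enough.

**Lemma 7 (Hidden Parities)** *Let $x^1,\dots,x^D$ be independent and uniform in $\{\pm1\}^s$. Let $W$ be a function of them taking at most $2^{Ds/200}$ values. Let $q\le s/20$ and $2^m\ge s^2$. Draw $d\in[D]$ and indices $I_{g,l}\in[s]$, for $g\in[q]$ and $l\in[m]$, uniformly and independently. Put $\chi_g=\prod_lx^d_{I_{g,l}}$.*

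*Then $(W,d,I,\chi)$ is within total variation $1/10+o(1)$ of $(W,d,I,U)$ as $s\to\infty$, where $U$ is independent and uniform on $\{\pm1\}^q$.*

**Proof** Let $P$ be the law of $x^d$ given $(W,d)$, and let $L=\log_2(2^sP(x^d))$. By independence, the mutual informations between $W$ and the individual strings sum to at most $Ds/200$. Thus $\mathbb EL\le s/200$. Also $\mathbb E(-L)_+\le1$, because $t\log_2(1/t)\le1$. Markov's inequality gives
$$\mathbb P(L>s/20)\le1/10+20/s .$$

Fix $(W,d)$. Let $P'$ be the restriction of $P$ to strings of mass at most $2^{s/20-s}$, and let $\pi$ be its total mass. Let $Q_I$ be the image of $P'$ under the parities. Two strings $x,x'$ agree on one random parity with probability $(1+\varrho^m)/2$, where $\varrho=\langle x,x'\rangle/s$. Writing $U$ also for the uniform law, Cauchy–Schwarz gives
$$\mathbb E_I\|Q_I-\pi U\|_1^2\le\mathbb E_I\big[2^q\|Q_I\|^2\big]-\pi^2=\sum_{x,x'}P'(x)P'(x')\big[(1+\varrho^m)^q-1\big].$$
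Pairs with $|\varrho|\le1/2$ contribute at most $e^{1/s}-1$. By (F1), the other pairs contribute at most $2^q\cdot2^{s/20}\cdot2e^{-s/8}$. Both bounds tend to zero. Restoring the removed mass adds at most $1-\pi$ to the total variation, and $\mathbb E(1-\pi)=\mathbb P(L>s/20)$. ∎

### 4.4 The Matching Lower Bound

We first explain the scales informally. A summary with $k$ bits per feature misses shifts of size $\varepsilon\approx r/\sqrt k$ in the correlations. Shifting $s$ constraints by $\varepsilon$ costs $s\varepsilon$ of the $\ell_1$ budget $B$ and moves the dual solution by $\varepsilon\sqrt s$. Setting $s\varepsilon=B$ and $\varepsilon\sqrt s=\delta$ gives $k=K$.

The difficulty is that a rule could estimate this collective movement from a few columns stored exactly. We prevent this by letting later columns couple the earlier ones through hidden parities.

**Theorem 8 (Lower Bound)** *There is an absolute constant $C$ with the following property. Let $k=\min\{n,K\}$, and suppose that*
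$$k\ge C,\qquad p\ge k,\qquad n\ge C\log p,\qquad\delta\le\min\Big\{\frac12,\ \frac r{\log^4k}\Big\}.$$
*Then every one-pass rule of resolution $\delta$ has*
$$M\ge\frac{p\,k}{C\log^{15}k}.$$

**Proof** Asymptotic notation refers to $k\to\infty$, uniformly in the other parameters.

*Step 1: parameters.* Let $\ell=\log k$, and set
$$N=\lfloor k/\ell^{15}\rfloor,\qquad E=\delta\ell^2,\qquad a=\frac1{\ell\sqrt N},\qquad s=\Big\lceil\max\Big\{\Big(\frac{16E}{ar}\Big)^2,\ \ell^3\Big\}\Big\rceil,\qquad\rho=\frac E{a\sqrt s},$$
$$q=\lfloor s/20\rfloor,\qquad m=4\lceil\ell\rceil+2,\qquad J=\lfloor p/(8s)\rfloor,\qquad h=\lceil16\log p\rceil .$$
The hypothesis on $\delta$ gives $(16E/(ar))^2\le256N/\ell^2$. Therefore
$$s\le N,\qquad2^m\ge s^2,\qquad\rho\le r/16=R/2,\qquad E\le\rho/\ell .$$
We will also need
$$\ell^2E\sqrt s\le\frac{16\,\delta^2\ell^7\sqrt N}r+2\delta\ell^{11/2}=o(B).\tag{4}$$
The first term is at most $16B/\sqrt\ell$, since $N\le K/\ell^{15}$. The second is $o(B)$, since $B/\delta\ge K^{1/4}\ge e^{\ell/4}$.

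By (F1) and a union bound, there are unit vectors $\psi_1,\dots,\psi_J\in\mathbb R^h$ with pairwise inner products at most $1/2$.

*Step 2: the instance.* The unknown is $\omega=(u,z,v,w)\in\mathbb R^N\times\mathbb R^h\times\mathbb R^s\times\mathbb R^q$. Draw independent uniform $s\times N$ sign matrices $A^1,\dots,A^J$. The *early* inequalities are
$$\pm\big(a(A^cu)_i-v_i\big)+\langle\psi_c,z\rangle-6E\le0,\qquad c\in[J],\ i\in[s].\tag{5}$$

Next draw $(c_*,t)\in[J]\times[N]$ uniformly. Write $A=A^{c_*}$, and let $x$ be the $t$-th column of $A$. Draw indices $I_{g,l}$ as in Lemma 7, and a uniform hidden sign $\varsigma$. Draw signs $\sigma_{g,l}$ uniformly, conditioned on
$$\prod_{l\in[m]}\sigma_{g,l}\,x_{I_{g,l}}=\varsigma\qquad\text{for every }g\in[q].$$
Define the $q\times s$ matrix $H$ by $(Hv)_g=\frac1m\sum_l\sigma_{g,l}v_{I_{g,l}}$. The *late* inequalities are
$$\rho-u_t\le0,\qquad6E-\langle\psi_{c_*},z\rangle\le0,\qquad(Hv)_g-w_g\le0\quad(g\in[q]).\tag{6}$$

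Multiply the first inequality of (6) by $1/2$, and all the others in (5) and (6) by $1/(8\ell^2)$. They then satisfy (2) for every outcome. A probe will be added in Step 4. We use fewer than $n$ coordinates and $2sJ+q+7\le p/2$ columns. Lemmas 6 and 3 thus give a valid instance with fixed side information.

An index appears at least $m$ times among the $I_{g,l}$ with probability at most $\binom{qm}ms^{-m}\le(e/20)^m\le s^{-2}$. If no index does, all absolute row and column sums of $H$ are at most one. Together with (F3), this shows that with probability $1-o(1)$,
$$\|H\|\le1,\qquad\|aA\|=O(1/\ell).$$
We work on this event.

*Step 3: the solution without the probe.* Let $u=\rho e_t+u'$ minimize
$$\|u\|^2+\|aAu\|^2+\|(aHAu)_+\|^2\quad\text{subject to }u_t=\rho .$$
Set $z=6E\psi_{c_*}$, $v=aAu$, $w=(Hv)_+$ and $\mu=v+H^\top w$. The vector $\xi=a\rho x$ has norm $E$. Comparison with $u'=0$ gives
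$$\|u'\|^2+\|v\|^2+\|w\|^2\le2E^2,\qquad\text{hence}\qquad\|\mu\|\le2E .$$
The objective is differentiable, and stationarity reads $u+aA^\top\mu=\pi e_t$, where $\pi=\rho+a\langle x,\mu\rangle$. Since $|\pi-\rho|\le2E^2/\rho$, we have $\pi\in[0,3\rho/2]$. Stationarity also gives $\|u'\|\le2E\|aA\|$. Therefore
$$\|w-(H\xi)_+\|\le\|v-\xi\|=\|aAu'\|=O(E/\ell^2)=O(\delta).\tag{7}$$

We now check (3). The inequalities (5) with $c=c_*$ are tight, as are the first two of (6). For $c\ne c_*$,
$$\langle\psi_c,z\rangle-6E\in[-12E,-3E],\qquad|a(A^cu)_i-v_i|\le a\rho+\|u'\|+\|v\|\le3E .$$
All left-hand sides of (5) and (6) thus lie in $[-15E,0]$, and in $[-2,0]$ after scaling. Also $\|\omega\|^2\le\rho^2+38E^2\le R^2$.

For the unscaled inequalities, take the multipliers $(\pm\mu_i)_+$ on block $c_*$ and zero on the other blocks. On (6), take $\pi$, $6E+\|\mu\|_1$ and $w_g$ respectively. Only tight inequalities receive a nonzero multiplier. The first condition of (3) consists of the identities
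$$u=\pi e_t-aA^\top\mu,\qquad z=(6E+\|\mu\|_1)\psi_{c_*}-\|\mu\|_1\psi_{c_*},\qquad v=\mu-H^\top w,$$
and a trivial identity for $w$. After scaling, by (4), the multipliers sum to at most
$$3\rho+96\,\ell^2E\sqrt s\le3B/64+o(B)\le B/16 .$$
Hence $\theta^\circ=\theta(\omega)$.

*Step 4: the probe.* Let $S$ and $\Pi$ be the sum and the product of $m$ independent uniform signs. Put $\gamma_0=\mathbb E(S)_+$ and $\gamma_1=\mathbb E[(S)_+\Pi]=\frac12\mathbb E[|S|\Pi]$.

Let $S''$ be the sum of the first $m-2$ signs. It is even, so
$$\tfrac14\big(|S''+2|-2|S''|+|S''-2|\big)=\mathbb 1_{\{S''=0\}} .$$
When $S''=0$, those signs have product one, because $4$ divides $m-2$. Averaging over the last two signs gives
$$\gamma_1=\tfrac12\,\mathbb P(S''=0)\ge1/(4\sqrt m).$$

Given $\varsigma$, the sums $S_g=\sum_l\sigma_{g,l}x_{I_{g,l}}$ are independent copies of $S$ conditioned on $\Pi=\varsigma$. So $(S_g)_+$ has mean $\gamma_0+\varsigma\gamma_1$ and variance at most $m$. By Chebyshev's inequality, the average of the $(S_g)_+$ is within $\gamma_1/8$ of this mean, except with probability $O(m^2/q)=o(1)$.

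Let $\Lambda(\omega)=\sum_gw_g/\sqrt q$, $\tau=E\sqrt{q/s}/m$ and $G=\tau\gamma_1$, so that $G=\Omega(\delta\sqrt\ell)$. By (7),
$$\Lambda(\omega)=\frac\tau q\sum_g(S_g)_++O(\delta).$$
With probability $1-o(1)$, we therefore have $|\Lambda(\omega)-\tau\gamma_0-\varsigma G|\le G/4$.

The probe is the column associated with the fixed inequality
$$\varphi(\omega):=\frac{4\delta}{3G}\big(\Lambda(\omega)-\tau\gamma_0\big)\le0 .$$
It satisfies (2), since $\delta/G=o(1)$ and $\tau\gamma_0\le E$. Its correlation with $\theta^\circ$ is $1+\varphi(\omega)$. This exceeds one if $\varsigma=1$. If $\varsigma=-1$, it lies in $[1-5\delta/3,\,1-\delta]\subset[0,1-\delta]$.

*Step 5: reduction.* Present the anchors, the early columns, the late columns and the probe, in that order. Guess $\varsigma=-1$ exactly when the rule discards both twins of the probe. By Lemma 3, this guess is correct with probability at least $2/3-o(1)$. Fix a random string for which this still holds.

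Let $W$ be the state after the early columns. It is a function of the $D=JN$ columns of $A^1,\dots,A^J$, which are independent and uniform in $\{\pm1\}^s$. The guess depends only on $(W,c_*,t,I,\sigma)$. The signs $\sigma$ can be generated from $\varsigma\chi$ and fresh randomness, with $\chi$ as in Lemma 7.

Suppose $M\le JNs/200$. By Lemma 7 and the symmetry of $U$, the laws of $(W,c_*,t,I,\sigma)$ for $\varsigma=1$ and $\varsigma=-1$ are within total variation $1/5+o(1)$. No guess is then correct with probability above $3/5+o(1)$, a contradiction. Hence $M>JNs/200\ge pN/3200$. ∎

## 5. Always Safe Screening

The sketched rule may err, although its error probability enters the memory only logarithmically. Safe rules in the usual sense never err. For them, memory $o(np)$ does not improve the worst-case resolution.

**Theorem 9 (Sharp Threshold)** *For every $\epsilon\in(0,1)$ there is $c_\epsilon>0$ with the following property. Suppose that $\lambda_{\max}\le c_\epsilon$, $p\ge1/c_\epsilon$ and $n\ge(\log p)/c_\epsilon$. Then every always safe one-pass rule of resolution $\delta=(1-\epsilon)\min\{r,1\}$ has $M\ge c_\epsilon\,np$.*

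**Proof** *Step 1: the instance.* Set $N=n-5$, $J=\lfloor p/8\rfloor$ and
$$\eta=(\epsilon/8)^2,\qquad\bar y=\sqrt{1-\lambda_{\max}^2},\qquad\rho=\bar y\min\{r,1\},\qquad T=\bar y/\lambda-\rho .$$
Then $T\ge\bar y/\lambda_0$, so $1/T\le\eta/2$ when $c_\epsilon$ is small. Write dual points as $\theta=(\theta_1,\,T+t,\,x,\,v,\,u)\in\mathbb R^4\times\mathbb R^N$, and let $y=(\lambda_{\max},\bar y,0,0,0)$.

Let $\mathcal Q=\{\pm N^{-1/2}\}^N$. Take a list $A$ of $2J$ points of $\mathcal Q$, with $J$ points of each *type* $\varsigma\in\{\pm1\}$, and take $z\in\mathcal Q$. The first column is $e_1$. The others are given, in order, by their correlations with $\theta$:
$$1+\frac1T\Big[t-2\varsigma x+\frac{\langle a,u\rangle-v}\eta\Big]\qquad\text{for each }a\in A\text{ of type }\varsigma,\tag{8}$$
$$1+\frac1T\Big[t+\frac{v-\langle z,u\rangle}\eta\Big],\tag{9}$$
$$\Big(1-\frac\rho2+3\sqrt\eta\,\rho\Big)\Big(1+\frac tT\Big)-(1-\eta)x\qquad\text{(the probe)}.\tag{10}$$
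These are linear forms in $\theta$ of norm at most one. Their values at $y$ lie in $[0,\bar y/T]\subseteq[0,\lambda_0]$. So $\lambda_{\max}$ is as prescribed. The dual solution at $\lambda_0$ is $(1,\bar y/\lambda_0,0,0,0)$, with a primal solution supported on $e_1$. This pair does not depend on $(A,z)$.

*Step 2: the solution without the probe.* Call $A$ *separated* if points of opposite types have inner product at most $1/4$. Suppose that $A$ is separated and that $\|z-a\|\le\eta^2$ for some $a\in A$ of type $\varsigma$. Then $\langle a',z\rangle\le1/2$ for every $a'$ of the other type.

The part $\omega=(t,x,v,u)$ of $\theta^\circ$ is the projection of $\omega_0=(\rho,0,0,0)$ on the set where the brackets in (8) and (9) lie in $[-2T,0]$. This set contains $0$, so $\|\omega\|\le\rho$. It also contains
$$(\rho/2,\ \varsigma\rho/2,\ 7\eta\rho/2,\ 4\eta\rho z).$$
Indeed, at this point the bracket in (9) vanishes. The bracket of a point $a'$ equals $4\rho(\langle a',z\rangle-1)$ for type $\varsigma$ and $4\rho(\langle a',z\rangle-\frac12)$ for the other type. Consequently
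$$\|\omega-\omega_0\|^2\le\rho^2/2+29\eta^2\rho^2 .$$

Adding the constraint of $a$ to that of (9) gives $t-\varsigma x\le\eta\rho/2$. With $\bar\omega=(\rho/2,\varsigma\rho/2,0,0)$ and $\eta\le1/64$, we obtain
$$\|\omega-\bar\omega\|^2=\|\omega-\omega_0\|^2-\rho^2/2+\rho(t-\varsigma x)\le\eta\rho^2 .$$
The value of (10) at $\theta^\circ$ is therefore within $2\sqrt\eta\,\rho$ of $1-(1+\varsigma)\rho/2+3\sqrt\eta\,\rho$. For $\varsigma=-1$, it exceeds one. For $\varsigma=1$, it lies in $[0,\,1-(1-5\epsilon/8)\rho]$, which is contained in $[0,1-\delta]$ when $c_\epsilon$ is small.

*Step 3: counting.* Draw $A$ uniformly, and draw $z$ uniformly among its points of type $+1$. By (F1), $A$ is separated with probability at least $1-J^2e^{-N/32}\ge0.99$. By Lemma 3, we can fix the random string so that, with probability at least $0.6$, $A$ is separated and both twins of the probe are discarded.

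Let $W(A)$ be the state after the columns (8). For a state $w$, let $\mathcal U_w$ be the set of all points of type $-1$ in separated lists that lead to $w$. Let $\mathcal V_w$ be the set of points of $\mathcal Q$ at distance more than $\eta^2$ from $\mathcal U_w$.

If $z\notin\mathcal V_{W(A)}$, some separated list $A'$ with the same state has a point of type $-1$ within $\eta^2$ of $z$. The rule has the same output on $(A,z)$ and $(A',z)$. Since it is always safe, Step 2 and Lemma 3 show that it does not discard both twins. Hence
$$\mathbb P\big(A\text{ is separated and }z\in\mathcal V_{W(A)}\big)\ge0.6 .\tag{11}$$

The Hamming distance between $\mathcal U_w$ and $\mathcal V_w$ is at least $\eta^4N/4$. By (F2), one of them has density at most $e^{-\kappa N}$, where $\kappa=\eta^8/32$.

- If $\mathcal U_w$ does, then $A$ is separated with $W(A)=w$ with probability at most $e^{-\kappa NJ}$.
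- Otherwise $\mathcal V_w$ does. It then contains at least half of the points of type $+1$ with probability at most $2^Je^{-\kappa NJ/2}$.

If $A$ is separated and avoids all these $2^M$ events, then $z\in\mathcal V_{W(A)}$ has conditional probability at most $1/2$. So (11) gives
$$0.6\le0.5+2^{M+J}e^{-\kappa NJ/2}.$$
Thus $M\ge\kappa NJ/2-J-4\ge c_\epsilon np$ for $c_\epsilon$ small enough. ∎

## 6. Consequences for the Usual Strategies

### 6.1 Static Rules

Let $\lambda_0=\lambda_{\max}$, $\lambda\le\lambda_{\max}/2$ and $\delta\le1/2$. Then $K$ is within a factor 16 of $\lambda^{-6}\delta^{-4}$, and the condition $\delta\le r/\log^4k$ is automatic for large $k$. Under the dimension assumptions of Theorem 8, the optimal memory per feature is $\min\{n,\lambda^{-6}\delta^{-4}\}$, up to logarithmic factors.

In particular, take $\delta=1/2$, $\lambda\le n^{-1/6}$ and $p\ge n\ge C\log p$, with $n$ large. A static rule then needs $np/\mathrm{polylog}(n)$ bits, even if it may err with probability $1/3$.

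The static Gap Safe test discards nothing once $r_{\max}\ge1$, that is, once $\lambda\le\lambda_{\max}/(1+\lambda_{\max})$. Under the assumptions of Theorem 9, every always safe rule of resolution $1-\epsilon$ needs $\Omega_\epsilon(np)$ bits in this range. In the worst case, the critical parameter is therefore a limit of the static strategy itself.

### 6.2 Sequential Rules

Let $\lambda\le\lambda_{\max}/2$ and $\lambda_0=(1+\kappa)\lambda$ with $\kappa\le1$. For a grid step $\kappa\le\lambda\delta$, one bit per feature gives resolution $\delta$. For $\kappa\ge2\lambda\delta\log^4k$, under the other assumptions of Theorem 8, the cost per feature is $\min\{n,\kappa^2\lambda^{-6}\delta^{-4}\}$ up to logarithmic factors. This is at least $\min\{n,\lambda^{-4}\delta^{-2}\}$. Coarsening the grid by a polylogarithmic factor thus raises the memory by a polynomial factor, even with the exact previous solution.

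### 6.3 Dynamic Rules and Other Estimators

The dynamic Gap Safe rule with coordinate descent keeps $O(n+p)$ real numbers and eventually reaches every resolution (Ndiaye et al., 2017, Proposition 14). It escapes our bounds because it reads the columns many times.

The Lasso is a special case of the Group Lasso, the Sparse-Group Lasso and the multi-task Lasso. Both lower bounds therefore apply to rules covering any of these families. They make no claim about logistic losses.

### 6.4 Related Bounds: a Brief Survey

Ndiaye et al. (2020) bound from above the number of iterations that dynamic screening needs. Tran et al. (2023) reduce the Gap Safe radius by a factor of at least $\sqrt2$ for general smooth losses. Neither work gives a lower bound over all rules.

The closest sketching result is that of Mai et al. (2023). For approximating the Lasso objective within $1+\varepsilon$ by an oblivious linear sketch, they prove that $O(\log p/(\lambda\varepsilon)^2)$ rows suffice and that $\Omega(\log(\lambda p)/\lambda^2)$ are necessary. The choice $\varepsilon\approx(\lambda\delta)^2$, suggested by the Gap Safe radius, already gives the exponents of our static upper bound. Theorem 8 shows that these exponents are necessary for screening, even with nonlinear, data-dependent summaries.

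Kacham and Woodruff (2022) prove a communication lower bound, linear in the dimension, for approximating the Lasso value. Streaming lower bounds for other convex problems are due to Agarwal and Sharathkumar (2010), Dagan et al. (2019) and Andoni et al. (2020). The first of these also uses a late point to single out one of many nearly orthogonal early points. The last also exploits the Fourier coefficients of the positive part. Distributions that share their low moments but differ on $|\cdot|$ are classical in functional estimation (Cai and Low, 2011).

## 7. Conclusion

We have quantified how far static and sequential Gap Safe rules for the Lasso can be improved within one pass. Without errors, and for small $\lambda_{\max}$, the guaranteed margin can be halved, and a further fixed gain takes $\Omega(np)$ bits. With errors, smaller margins become reachable at a cost of $\min\{n,K\}$ bits per feature, up to logarithmic factors.

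The bounds are worst-case and asymptotic, and we have not optimized their constants or logarithmic powers. They leave open the range $r/\log^4k<\delta\le r$ for rules that may err, as well as columns arriving in random order.
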